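# Minimax Regret for Online Learning of Power Spectrum Maps from Quantized Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romero, Kim, Giannakis and López-Valcarce learn a power spectrum map online from quantized measurements with regret $O(\sqrt T/\lambda)$, where $T$ is the number of measurements and $\lambda$ is the regularization weight. Standard results improve this to $O(\lambda^{-1}\log T)$. That rate is optimal for fixed $\lambda$ as $T\to\infty$, but uninformative for small $\lambda$. This paper determines the minimax regret up to universal constants, jointly in $T$, $\lambda$, the quantizer range, and an arbitrary bound on the Kolmogorov widths of the measurement functionals. One deterministic algorithm attains it without knowing $T$ or how the widths decay. The logarithmic regime turns out to be preceded by a long polynomial one. For Gaussian kernels and $\lambda=1/T$, the minimax regret is $\Theta(T^{2/3})$, whereas both bounds above are superlinear.

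## I. Introduction

A power spectral density (PSD) map describes received radio power as a function of position and frequency. In [1], such a map is modeled as an element of a vector-valued reproducing kernel Hilbert space (RKHS) and fitted to quantized power readings with a regularized $\epsilon$-insensitive loss. Building on [2], [3], Theorem 1 of [1] bounds the cumulative regret of stochastic gradient descent relative to the batch fit. With the best step size, the bound is of order $G^2\sqrt T/\lambda$, where $G$ bounds the norms of the measurement functionals.

Better bounds are known. Strong convexity gives $O(G^2\lambda^{-1}\log T)$ [4], [5], which is optimal over general strongly convex costs [6], [7]. Adding curvature when $\lambda$ is small [8], [9] gives $O(G\sqrt{TY/\lambda})$, where $Y$ is the quantizer range. The zero map has regret at most $TY$. With $\kappa:=G^2/(\lambda Y)$, these results combine to

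$$O\big(Y\min\{T,\ \sqrt{\kappa T},\ \kappa\log(1+T)\}\big). \tag{1}$$

This is trivial for $T\le\kappa$. The restriction matters, since the experiments in [1] use $\lambda=10^{-6}$ and $\lambda=10^{-9}$.

The main contribution here is to replace (1) by the exact order of the minimax regret. In the setting of [1], with $N$ sensors, $M$ spectral components, $\kappa\ge1$ and $d:=\min\{MN,\kappa\}$, that order is

$$\begin{cases} YT, & T\le\sqrt{d\kappa},\\ Y(d\kappa T)^{1/3}, & \sqrt{d\kappa}\le T\le\kappa^2/d,\\ Y\kappa\log(1+dT/\kappa^2), & T\ge\kappa^2/d.\end{cases} \tag{2}$$

Thus learning starts after about $\sqrt{d\kappa}$ measurements rather than $\kappa$. Expression (2) is one case of a formula that is sharp for every prescribed sequence of width bounds. The same formula gives the minimax regret of each individual kernel within a factor $O((1+\log T)^{4/3})$. For Gaussian kernels, and for Matérn kernels outside one critical smoothness, it does so within a constant factor.

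The closest techniques come from finite-dimensional problems. Small-loss regret bounds with a dimension factor $d^{1/4}$ appear in [10], for smooth losses and up to logarithms, and in minimax form in Sakaue's work [11]. Balancing such a bound against the regularizer suggests the cube root in (2). The algorithm below adapts an idea of Gupta et al. [12] for the cutting-plane game: curvature is added along an observed direction and withdrawn when the iterate leaves a slab, so that only the surviving updates need to be paid for. The new ingredients are a self-tuned version for regularized costs, an analysis through widths in arbitrary Hilbert spaces, and lower bounds that match across all scales. Mixing rare large inputs with frequent small ones, as one of these lower bounds does, is in the spirit of the constructions for logistic regression in [13]. Kernel-dependent bounds for the square loss, such as [14], rely on curvature that the $\epsilon$-insensitive loss lacks.

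Sec. II sets up the problem and Sec. III presents the algorithm. Sec. IV gives the lower bounds and the resulting rates, and Sec. V concludes. The main proofs are in the appendices.

**Notation.** The inner product and norm are those of the RKHS, and $g\otimes g$ is the operator $u\mapsto\langle g,u\rangle g$. Logarithms are natural and $[x]_+:=\max\{x,0\}$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide universal positive constants unless stated otherwise. The set of integers $1,2,4,\dots$ not exceeding $T$ is $\mathcal D_T$.

## II. System Model and Problem Statement

The PSD at location $x$ is a combination of $M$ known spectra with coefficient vector $l(x)\in\mathbb R^M$. The map $l$ is sought in an RKHS $\mathcal H$ with $M\times M$ kernel $K$ on a set $\mathcal X$ of sensor locations, which may be infinite. Measurement $t$ has a location $x_t\in\mathcal X$ and a filter vector $\phi_t\in\mathbb R^M$. As in [1, Thm. 1], assume that

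$$\lambda_{\max}(K(x,x))\le\bar\lambda^2,\qquad \|\phi_t\|_2\le\bar\varphi. \tag{3}$$

Call $(\mathcal X,K,\bar\varphi)$ a *network*. By the reproducing property, $\phi_t^Tl(x_t)=\langle z_t,l\rangle$, where the *feature* $z_t:=K(\cdot,x_t)\phi_t$ belongs to

$$\mathcal Z:=\{K(\cdot,x)\phi:\ x\in\mathcal X,\ \|\phi\|_2\le\bar\varphi\}.$$

This set is closed under multiplication by scalars in $[-1,1]$. Its Kolmogorov widths are

$$\sigma_j:=\inf_{\dim E<j}\ \sup_{z\in\mathcal Z}\operatorname{dist}(z,E),\qquad j=1,2,\dots,$$

where $E$ ranges over subspaces of $\mathcal H$. Thus $\sigma_1=\sup_{z\in\mathcal Z}\|z\|\le G:=\bar\lambda\bar\varphi$. Assume that $\sigma_1>0$. If there are $N$ sensors, then $\sigma_j=0$ for $j>MN$.

The quantizer splits $[0,Y]$ into $R\ge2$ cells of length $2\epsilon$, and $y_t$ is the midpoint of the reported cell. The instantaneous cost of [1] is

$$\mathcal C_t(l):=\ell_t(l)+\lambda\|l\|^2,\qquad \ell_t(l):=\big[\,|y_t-\langle z_t,l\rangle|-\epsilon\,\big]_+ .$$

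An online algorithm computes $l^{(t)}$ from the first $t-1$ measurements. Its regret is

$$\mathrm{Reg}_T:=\sum_{t=1}^T\mathcal C_t(l^{(t)})-V_T,\qquad V_T:=\min_{l\in\mathcal H}\sum_{t=1}^T\mathcal C_t(l).$$

Theorem 1 of [1] bounds $\mathrm{Reg}_T/T$ for arbitrary measurement sequences. The problem here is to find the minimax regret $\mathrm{Reg}_T^*$ of a network. This is the infimum, over possibly randomized algorithms, of the supremum of $\mathbb E\,\mathrm{Reg}_T$ over such sequences.

**Remark 1 (Normalized units).** Divide maps by $\sqrt{Y/\lambda}$, features by $\sqrt{\lambda Y}$, and readings and costs by $Y$. The result is the same problem with $\lambda=Y=1$. The algorithm and the proofs are written in these units.

## III. Online Algorithm

### A. The regret scale

Let $s_1\ge s_2\ge\dots\ge0$, with $s_1>0$, be a sequence that will bound the widths. Define

$$\kappa_j:=\frac{s_j^2}{\lambda Y},\qquad S(\rho):=\sum_{j:\ \kappa_j\ge\rho}\kappa_j\in[0,\infty],$$

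$$\rho_n:=\max\{\rho\in(0,n]:\ \rho^3\le nS(\rho)\},\qquad U_T:=Y\sum_{n\in\mathcal D_T}\rho_n. \tag{4}$$

Since $S$ is nonincreasing and left-continuous, the feasible values in (4) form the interval $(0,\rho_n]$.

**Lemma 1.** *The following hold.*

1. $\min\{n,\kappa_1,(n\kappa_1)^{1/3}\}\le\rho_n\le\min\{n,\kappa_1\}$. *In particular,* $\rho_n\ge\min\{1,\kappa_1\}$.
2. $\rho_n$ *is nondecreasing and* $\rho_n/n$ *is nonincreasing.*
3. *If* $\rho_n<\kappa_1$, *then* $\rho_n^2\ge n$.

*Proof.* Item 1 holds because $S(\rho)\ge\kappa_1$ for $\rho\le\kappa_1$, and $S(\rho)=0$ otherwise. For item 2, a value $\rho$ feasible for $n$ is feasible for every larger index, and $\rho n'/n$ is feasible for $n'<n$. For item 3, item 1 gives either $\rho_n=n$ or $\rho_n^3\ge n\kappa_1>n\rho_n$. ∎

### B. Anchored updates

Time is divided into epochs $n<t\le2n$, where $n=1,2,4,\dots$. Each epoch starts from the batch estimate and minimizes an accumulating model of the cost. To damp the iterates, the model is augmented with *anchors* built from the Huber function

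$$H_b(r):=\begin{cases}r^2/(2b),&|r|\le b,\\ |r|-b/2,&|r|>b.\end{cases}$$

Each update incurs a debt $\Delta_t$. When an iterate leaves the quadratic zone of an anchor, that anchor is *hardened* into an absolute value. This raises the minimum of the model by exactly the associated debt. The set $\mathcal A$ indexes the anchors not yet hardened, and their total debt sets the weight of the next anchor.

> **Algorithm 1** (normalized units; the only parameter is $\kappa_1$)
>
> Output $0$ in round 1. For $n=1,2,4,\dots$, proceed as follows.
>
> If $n^2<4\kappa_1$, output $0$ throughout the epoch. Otherwise, let $u_n$ minimize $\sum_{t\le n}\mathcal C_t$. Set $F_n(u):=V_n+n\|u-u_n\|^2$, $w_{n+1}:=u_n$, $\mathcal A:=\emptyset$ and $D_n:=0$. For $t=n+1,\dots,2n$:
>
> 1. Output $w_t$ and receive the measurement. Choose a subgradient $g_t$ of $\ell_t$ at $w_t$. It equals $z_t$ times a scalar in $[-1,1]$.
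> 2. Set $F(u):=F_{t-1}(u)+\ell_t(w_t)+\langle g_t,u-w_t\rangle+\|u\|^2$ and $w_{t+1}:=\arg\min F$.
> 3. Set $e_t:=|\langle g_t,w_{t+1}-w_t\rangle|$, $Q_t:=F_{t-1}(w_{t+1})-F_{t-1}(w_t)$ and $\Delta_t:=[\tfrac32e_t-Q_t]_+$.
> 4. For each $i\in\mathcal A$ with $|\langle g_i,w_{t+1}-w_{i+1}\rangle|>b_i$, replace $H_{b_i}$ by $|\cdot|$ in anchor $i$ of $F$, and remove $i$ from $\mathcal A$.
> 5. Set $D_t:=\Delta_t+\sum_{i\in\mathcal A}\Delta_i$. If $\Delta_t>0$, set $\alpha_t:=D_t/n$ and $b_t:=2\Delta_t/\alpha_t$, add the anchor $\alpha_tH_{b_t}(\langle g_t,u-w_{t+1}\rangle)$ to $F$, and insert $t$ in $\mathcal A$.
> 6. Set $F_t:=F$. If $D_t>n/4$, output $0$ for the rest of the epoch.

**Theorem 1.** *Suppose that $\sigma_j\le s_j$ for all $j$. For every $T$ and every measurement sequence, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le C\,U_T,$$

*where $C$ is a universal constant.*

*Proof.* See Appendix A. ∎

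Take $s_1=G$. Then $\rho_n\le\min\{n,\kappa\}$, so Theorem 1 implies (1). It also exploits any decay of the widths, although the algorithm is given only $s_1$.

**Remark 2 (Other losses).** The proof uses only that $\ell_t$ is a nonnegative, convex, 1-Lipschitz function of $\langle z_t,l\rangle$ with $\ell_t(0)\le Y$. It therefore covers nonuniform quantizers, as well as the hinge and logistic losses. It also suffices that the $s_j$ bound the widths of the observed set $\{z_1,\dots,z_T\}$.

**Remark 3 (Computation).** Every iterate is a kernel expansion over past measurements. Since $H_b(r)=\max_{|\theta|\le1}(\theta r-b\theta^2/2)$, and hardening sets $b=0$, the dual of step 2 is a box-constrained quadratic program with one variable per anchor. One batch fit is needed per epoch. The method is thus more expensive than the gradient recursion of [1].

## IV. Lower Bounds and Minimax Rates

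The next result shows that $U_T$ cannot be improved.

**Theorem 2.** *Fix $T\ge1$, $\lambda>0$, $Y>0$, $M\ge1$ and $R\ge2$.*

*(a) For every sequence $(s_j)$ as in Sec. III-A, there is a finite network with $\sigma_j\le s_j$ for all $j$ and*

$$\mathrm{Reg}_T^*\gtrsim U_T .$$

*Nonnegative filter vectors suffice. If $s_j=0$ for $j>MN$, then $N$ sensors suffice.*

*(b) For every network, with $s_j:=\sigma_j$,*

$$\mathrm{Reg}_T^*\gtrsim Y\sup_{d\ge1}\min\{T,\ \kappa_d,\ (Td\kappa_d)^{1/3}\}, \tag{5}$$

$$\mathrm{Reg}_T^*\gtrsim Y\kappa_1\log\Big(1+\frac{T}{\max\{1,\kappa_1^2\}}\Big). \tag{6}$$

*Moreover, $U_T/(1+\log T)^{4/3}\lesssim\mathrm{Reg}_T^*\lesssim U_T$.*

*Proof.* See Appendix B. ∎

Hence the worst-case regret over networks with prescribed width bounds is $\Theta(U_T)$, even with one-bit readings. Two consequences, proved in Appendix C, make the rate explicit.

**Corollary 1 (The setting of [1]).** *Let $\kappa:=\bar\lambda^2\bar\varphi^2/(\lambda Y)$ and $d:=\min\{MN,\kappa\}$. Over the networks with $N$ sensors that satisfy (3),*

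$$\sup\mathrm{Reg}_T^*\asymp\begin{cases}Y\min\big\{T,\ \kappa\log\big(1+(dT/\kappa^2)^{1/3}\big)\big\},&\kappa\ge1,\\ Y\kappa\log(1+T),&\kappa\le1.\end{cases}$$

The first line is equivalent to (2).

**Corollary 2 (A fixed kernel).** *Fix a network and suppose that $\kappa:=\sigma_1^2/(\lambda Y)\ge1$. If $\sum_j\sigma_j^2<\infty$, put $\beta:=1/3$. If instead $\sigma_j\asymp\sigma_1j^{-a}$ with $0<a<1/2$, put $\beta:=2a/(1+4a)$. In either case,*

$$\mathrm{Reg}_T^*\asymp Y\min\big\{T,\ \kappa\log\big(1+(T/\kappa^2)^\beta\big)\big\},$$

*with constants that depend only on the ratios $\sigma_j/\sigma_1$.*

For examples, let $\mathcal X$ be a cube in $\mathbb R^p$ and let $K$ be a scalar kernel times the identity matrix. Gaussian widths decay faster than every power [15]. For a Matérn kernel of smoothness $\nu$, the widths have the order of the approximation numbers of the Sobolev embedding $H^{\nu+p/2}\to L_\infty$, namely $j^{-\nu/p}$ [16]. Corollary 2 therefore covers all these kernels except those with $\nu=p/2$. With $\lambda=1/T$ and the other parameters fixed, the minimax regret is $\Theta(T^{2/3})$ for a Gaussian kernel and $\Theta(T^{3/4})$ for the exponential kernel in the plane. Bound (1) is linear in both cases.

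**Remark 4 (Scope).** The lower bounds concern maps fixed before the next location and filter are revealed, as are the iterates in [1]. Filters may change between measurements. For nonorthogonal features, the proof of (5) uses filter vectors of both signs, which (3) permits.

## V. Conclusions

The regret of online PSD map estimation has been determined up to universal constants for every horizon, regularization weight, quantizer range and sequence of width bounds. For small $\lambda$, it can be polynomially smaller than the bounds based on strong convexity. Two questions are not settled here. One is to close the logarithmic gap in Theorem 2(b) for individual kernels outside Corollary 2. The other is whether the optimal regret can be attained at the cost of a gradient step per measurement. The constants have not been optimized, and no numerical tests were performed.

## Appendix A: Proof of Theorem 1

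In normalized units, $\|g_t\|^2\le\kappa_1$, $\mathcal C_t\ge0$ and $\mathcal C_t(0)\le1$. Hence $V_t$ is nondecreasing and $V_t\le t$. The regret equals $\mathcal C_1(0)-V_1$ plus the sum, over epochs with $n<T$, of

$$\mathcal R_n:=\sum_{t=n+1}^{T_n}\mathcal C_t(l^{(t)})-(V_{T_n}-V_n),\qquad T_n:=\min\{2n,T\}.$$

The Lipschitz property gives $\mathcal C_1(0)-V_1\le\min\{1,\kappa_1/4\}\le\rho_1$. It remains to prove that $\mathcal R_n\lesssim\rho_n$.

If $n^2<4\kappa_1$, Lemma 1 gives $\mathcal R_n\le n\le4\rho_n$. Assume from now on that $n^2\ge4\kappa_1$. Let $m\le T_n$ be the last round in which steps 1–6 are executed, and put $D:=\max_{n<t\le m}D_t$.

### A. Size of one update

By induction, $w_{t+1}$ minimizes $F_t$. Indeed, hardening anchor $i$ preserves convexity and adds the constant $\alpha_ib_i/2=\Delta_i$ on a neighborhood of $w_{t+1}$. The new anchor is nonnegative and vanishes at $w_{t+1}$.

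Let $\mathcal B$ be any set of anchors that remain in $\mathcal A$ after step 4 of round $t$. Both $w_t$ and $w_{t+1}$ lie in the quadratic zone of each of them. Put

$$B:=2nI+\sum_{i\in\mathcal B}\frac{\alpha_i^2}{2\Delta_i}\,g_i\otimes g_i,\qquad v:=w_{t+1}-w_t.$$

The function $\theta\mapsto F_{t-1}(w_t+\theta v)-\theta^2\langle v,Bv\rangle/2$ is convex on $[0,1]$. Its right derivative at zero is nonnegative because $w_t$ minimizes $F_{t-1}$. Thus $Q_t\ge\langle v,Bv\rangle/2$. Maximizing $\frac32|\langle g_t,v\rangle|-\frac12\langle v,Bv\rangle$ over $v$ gives

$$\Delta_t\le\tfrac98\langle g_t,B^{-1}g_t\rangle. \tag{7}$$

Taking $\mathcal B=\emptyset$ yields $\Delta_t\le9\kappa_1/(16n)<n/4$. Since $D_t\le D_{t-1}+\Delta_t$, step 6 ensures that $D\le n/2$.

### B. The debt controls the regret

The anchors hardened in round $t$ have total debt $D_{t-1}+\Delta_t-D_t$. Also, $Q_t-e_t+\Delta_t\ge e_t/2$. Therefore

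$$F_t(w_{t+1})-F_{t-1}(w_t)\ge\ell_t(w_t)+\|w_{t+1}\|^2+\tfrac12e_t+D_{t-1}-D_t.$$

In this subsection, sums over $t$ run from $n+1$ to $m$. With $\Lambda:=\sum_t(\ell_t(w_t)+\|w_{t+1}\|^2)$, summation gives

$$\min F_m\ge V_n+\Lambda+\tfrac12\sum_te_t-D. \tag{8}$$

For an upper bound, let $u$ attain $V_m$. Put $\xi_t:=\langle g_t,u-w_t\rangle$ and $\bar\alpha:=D/n\le1/2$. Whether hardened or not, anchor $t$ is at most $\bar\alpha|\xi_t|+e_t/2$ at $u$. Convexity gives $\xi_t\le\ell_t(u)-\ell_t(w_t)$, and $\xi\mapsto\xi+\bar\alpha|\xi|$ is increasing. Since the losses are nonnegative,

$$\ell_t(w_t)+\xi_t+\bar\alpha|\xi_t|\le\ell_t(u)+\bar\alpha\big(\ell_t(u)+\ell_t(w_t)\big).$$

Strong convexity gives $F_n(u)\le\sum_{i\le n}\mathcal C_i(u)$. Moreover, $\sum_t\ell_t(u)\le V_m\le2n$. Hence

$$F_m(u)\le V_m+\bar\alpha(2n+\Lambda)+\tfrac12\sum_te_t. \tag{9}$$

Combining (8) and (9) yields

$$\Lambda\le V_m-V_n+D+\bar\alpha(2n+\Lambda).$$

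The bounds $V_m\le2n$, $D\le n/2$ and $\bar\alpha\le1/2$ first give $\Lambda\le7n$. Substituting this on the right gives $\Lambda\le V_m-V_n+10D$.

The cost of rounds $n+1,\dots,m$ is at most $\Lambda+\|u_n\|^2$. Here $n\|u_n\|^2\le V_n\le n$, and the optimality condition for $u_n$ gives $2\|u_n\|\le\sqrt{\kappa_1}$. So $\|u_n\|^2\le\rho_n$. If $m<T_n$, then $D>n/4$, and the remaining rounds cost at most $n\le4D$. Altogether,

$$\mathcal R_n\le14D+\rho_n. \tag{10}$$

### C. The widths control the debt

It remains to show that $D\lesssim\rho_n$. This is immediate if $D=0$ or $\rho_n=n$. Otherwise, fix $\rho\in(\rho_n,n]$, so that $nS(\rho)<\rho^3$.

Let $\mathcal A^*$ be the set $\mathcal A$ at the end of a round in which the total debt equals $D$. Removed anchors never return. Hence, for $t\in\mathcal A^*$,

$$n\alpha_t=D_t\ge\sum_{i\in\mathcal A^*,\ i\le t}\Delta_i.$$

It follows that the indices in $\mathcal A^*$ with $\alpha_t\ge\alpha:=D/(2n)$ carry debt at least $D/2$. Among them, those with $\Delta_t\le\rho/n$ carry at most $\rho$. Partition the others into classes $\mathcal T_x$, for $x=\rho,2\rho,4\rho,\dots$, defined by

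$$x/n<\Delta_t\le2x/n.$$

Fix a class with $q$ elements and put $\zeta:=q\alpha^2$. For $t\in\mathcal T_x$, define

$$A_t:=I+\frac{\alpha^2}{8x}\sum_{i\in\mathcal T_x,\ i<t}g_i\otimes g_i.$$

Apply (7) with $\mathcal B=\{i\in\mathcal T_x:i<t\}$. Then $B\succeq2nA_t$, so $\langle g_t,A_t^{-1}g_t\rangle>16x/9$. Adding the term of index $t$ therefore multiplies $\det A_t$ by at least $1+2\alpha^2/9$. Determinants are taken on the span of the gradients in the class.

Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $\sum_{t\in\mathcal T_x}g_t\otimes g_t$. Since $\alpha\le1/4$, one has $\log(1+2\alpha^2/9)\ge\alpha^2/5$, and so

$$\frac\zeta5\le\sum_j\log\Big(1+\frac{\alpha^2\mu_j}{8x}\Big). \tag{11}$$

The variational characterization of eigenvalues gives

$$\sum_{j\ge k}\mu_j=\min_{\dim E<k}\sum_{t\in\mathcal T_x}\operatorname{dist}(g_t,E)^2\le q\kappa_k.$$

In particular, $\mu_j\le q\kappa_k/k$ for $k=\lceil j/2\rceil$.

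Let $J$ be the number of indices $k$ with $\kappa_k\ge x$, which is finite because $S(\rho)<\infty$. Put $W:=\sum_{k\le J}\sqrt{\kappa_k/x}$, so that $W\ge J$. The terms of (11) with $j>J$ sum to at most $\zeta\kappa_{J+1}/(8x)\le\zeta/8$. For the others, use

$$\log(1+ab)\le\log(1+a)+\log(1+b)\le\sqrt a+\sqrt b\qquad(a,b\ge0).$$

This gives

$$\frac{3\zeta}{40}\le2\sum_{k\le J}\Big(\sqrt{\zeta/k}+\sqrt{\kappa_k/x}\Big)\le4\sqrt{\zeta W}+2W.$$

Hence $\zeta\lesssim W$, and the debt of the class is at most

$$\frac{2xq}{n}\lesssim\frac1{n\alpha^2}\sum_{k:\ \kappa_k\ge x}\sqrt{x\kappa_k}.$$

For each $k$, the sum of $\sqrt x$ over the values $x\le\kappa_k$ is geometric and at most $4\sqrt{\kappa_k}$. Summing over classes gives, for a universal constant $C_1$,

$$\frac D2\le\rho+\frac{C_1S(\rho)}{n\alpha^2}=\rho+\frac{4C_1nS(\rho)}{D^2}\le\rho+\frac{4C_1\rho^3}{D^2}.$$

Thus $D\lesssim\rho$. Letting $\rho\downarrow\rho_n$ and using (10) completes the proof. ∎

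## Appendix B: Proof of Theorem 2

Only the lowest cell $[0,\tau_-]$ and the highest cell $[\tau_+,1]$ are used, where $\tau_-\le1/2\le\tau_+$. Write the corresponding measurements as $(z,\mathrm{low})$ and $(z,\mathrm{high})$. The *null* measurement $(0,\mathrm{low})$ has zero loss for every map. Each construction draws a random sequence independently of the algorithm, so a lower bound on expected regret is a lower bound on $\mathrm{Reg}_T^*$.

The van Trees inequality [17] is used in the following form. Let a scalar parameter have the squared-cosine prior on an interval of length $1/2$. This prior has Fisher information $16\pi^2<158$. Suppose the data take finitely many values, with positive probabilities that are smooth in the parameter, and have Fisher information at most $\mathcal I$. Then every estimator has Bayes mean squared error at least $1/(\mathcal I+158)$.

### A. Logarithmic terms

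**Lemma 2.** *Suppose that $\mathcal Z$ contains finitely many mutually orthogonal features, arranged in groups. Group $i$ has $d_i$ features of squared norm $k_i$, and $\sum_id_i/k_i\le1/32$. Let $(a_i,b_i]\subseteq(0,T]$ be disjoint intervals with integer endpoints. Then*

$$\mathrm{Reg}_T^*\ge\sum_i\Big[\frac{k_i}{158}\log\Big(1+\frac{(b_i-a_i)d_i}{k_i^2}\Big)-\frac{a_id_i}{k_i}\Big].$$

*Proof.* For each feature $z_j$, draw $p_j\in[1/2,1]$ independently from the squared-cosine prior. Let $u$ be the element of their span with $\langle z_j,u\rangle=p_j$ for all $j$. Given these parameters, the rounds are independent. In round $t$, a feature $z_j$ of group $i$ is used as follows.

- If $t\le a_i$, it is not used.
- If $a_i<t\le b_i$, the measurement is $(z_j/2,\mathrm{high})$ with probability $1/(4d_i)$, and $(z_j,\mathrm{low})$ with probability $1/(8d_i)-2p_j/k_i\ge1/(16d_i)$.
- If $t>b_i$, the measurement is $(z_j/2,\mathrm{high})$ with probability $4p_j/k_i$.

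These probabilities total at most $1/4+1/8+1/8=1/2$. The remaining probability goes to the null measurement.

For a map $w$, put $\hat p_j:=\langle z_j,w\rangle$. The high and low losses are at least $\tau_+-\hat p_j/2$ and $\hat p_j-\tau_-$, respectively, with equality at $w=u$. For $t>a_i$, the expected slope of these affine bounds in $\hat p_j$ is $-2p_j/k_i$. By Bessel's inequality, $\|w\|^2$ is at least the sum of the terms $\hat p_j^2/k_i$, again with equality at $u$. Feature $j$ therefore contributes at least $(\hat p_j-p_j)^2/k_i$ to the expected excess cost over $u$ when $t>a_i$, and at least $-1/k_i$ when $t\le a_i$.

Condition on the other parameters. Rounds up to $a_i$ carry no information about $p_j$. Each round in $(a_i,b_i]$ has Fisher information at most $(4/k_i^2)(16d_i+2)\le72d_i/k_i^2$. For $t$ in this interval, the van Trees inequality gives

$$\mathbb E(\hat p_j-p_j)^2\ge\frac1{158\,\big(1+(t-1-a_i)d_i/k_i^2\big)}.$$

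Sum over features and rounds, bound the sum over $(a_i,b_i]$ below by an integral, and discard the nonnegative terms with $t>b_i$. ∎

**Lemma 3.** *If $\mathcal Z$ contains a feature of squared norm at least $k>0$, then*

$$\mathrm{Reg}_T^*\gtrsim k\log\big(1+T/\max\{1,k^2\}\big).$$

*Proof.* For $k\ge32$, rescale the feature and apply Lemma 2 with one feature and the interval $(0,T]$.

For $k<32$, rescale it to a feature $z$ with $\|z\|^2=k':=\min\{1,k\}$. Draw $\theta\in[1/4,3/4]$ from the squared-cosine prior. In each round, use $(z,\mathrm{high})$ with probability $\theta$ and the null measurement otherwise. The loss of $(z,\mathrm{high})$ is at least $\tau_+-\langle z,w\rangle$, with equality at $u:=\theta z/2$. The expected excess cost of $w$ is therefore at least $k'(\hat\theta-\theta)^2/4$, where $\hat\theta:=2\langle z,w\rangle/k'$. Each round has Fisher information at most $16/3$. The van Trees inequality gives $\mathrm{Reg}_T^*\ge k'\log(1+T)/632$, and $k'\ge k/32$. ∎

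### B. The polynomial term

**Lemma 4.** *Let $z_1,\dots,z_d\in\mathcal Z$, and suppose that the squared distance from $z_j$ to the span of the others is at least $k_j$. If*

$$0<\rho\le T,\qquad \rho\le\min_jk_j,\qquad \rho^3\le T\sum_jk_j,$$

*then $\mathrm{Reg}_T^*\gtrsim\rho$.*

*Proof.* If $\rho^2<2^{19}T$, apply Lemma 3 with $k=\rho$. Otherwise, $s:=2^{-19}\rho^3/T$ lies in $[\rho,\sum_jk_j]$.

One may then assume that $s':=\sum_jk_j\in[s/2,s]$. To see this, keep the shortest initial segment whose sum is at least $s/2$. If that sum exceeds $s$, its last term exceeds $s/2$. In that case keep only the last feature and replace its $k_j$ by $\min\{k_j,s\}$. The distance bounds and the inequalities $k_j\ge\rho$ are preserved.

Set

$$\eta:=2^{-12}\rho/T,\qquad \delta_j:=\frac{\rho}{2k_j}\le\frac12,\qquad h_j:=\frac{\tau_+}{\delta_j}\ge1.$$

Multiply the features by independent random signs, and draw further independent signs $\omega_j$. In each round, select $j$ with probability $k_j/s'$. Then use $(z_j,\mathrm{low})$ with probability $\delta_j(1+\eta\omega_j)/(1+\delta_j)$, and $(\delta_jz_j,\mathrm{high})$ otherwise.

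Clipping $\langle z_j,w\rangle$ to $[\tau_-,h_j]$ increases neither loss. At a value $p$ in this interval, the two losses are $p-\tau_-$ and $\delta_j(h_j-p)$. Given $j$, their expectation has slope $\eta\delta_j\omega_j$. It is minimized at $p_j^*:=\tau_-$ if $\omega_j=1$, and at $p_j^*:=h_j$ if $\omega_j=-1$.

Condition on all signs except $\omega_j$. For Bernoulli laws, $\mathrm{KL}(a\|b)\le(a-b)^2/(b(1-b))$. Hence the divergence between the two laws of the whole sequence is at most

$$T\cdot\frac{k_j}{s'}\cdot12\eta^2\delta_j=\frac{6\eta^2\rho T}{s'}\le\frac38.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Every clipped prediction $\bar p_j$ therefore satisfies

$$\mathbb E|\bar p_j-p_j^*|\ge\frac{h_j-\tau_-}{4}\ge\frac{h_j}{8}.$$

Let $u$ be the element of the span with $\langle z_j,u\rangle=p_j^*$ for all $j$. In every round, the expected loss of the algorithm exceeds that of $u$ by at least

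$$\sum_j\frac{k_j}{s'}\cdot\frac{\eta\delta_jh_j}{8}=\frac{\eta\tau_+}8\ge\frac\eta{16}.$$

The $j$th vector of the basis dual to $(z_j)$ has squared norm at most $1/k_j$. The random feature signs cancel the cross terms in expectation, so

$$\mathbb E\|u\|^2\le\sum_j\frac{h_j^2}{k_j}\le\frac{4s'}{\rho^2}\le\frac\eta{32}.$$

The algorithm's own regularization cost is nonnegative. Its expected regret is thus at least $\eta T/32=2^{-17}\rho$. For orthogonal features there are no cross terms, and the feature signs can be omitted. ∎

### C. Proof of part (a)

Choose a kernel that vanishes between distinct sensors and is diagonal at each sensor. Let its successive diagonal entries, in the original units, be $s_j^2/\bar\varphi^2$. The coordinate filters of norm $\bar\varphi$ give orthogonal features whose normalized squared norms are $\kappa_j$. The span of the first $j-1$ of these shows that $\sigma_j\le s_j$. The argument uses only finitely many of them, with nonnegative scalings, so unused sensors can be discarded.

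Apply Lemma 4 with $\rho=\rho_T$ to sufficiently many features with $\kappa_j\ge\rho_T$. Apply Lemma 3 with $k=\min\{1,\kappa_1\}$. These give

$$\mathrm{Reg}_T^*\gtrsim\rho_T,\qquad \mathrm{Reg}_T^*\gtrsim\min\{1,\kappa_1\}\log(1+T). \tag{12}$$

For each integer power $k$ of two, consider the *level* $\{n\in\mathcal D_T:k\le\rho_n<2k\}$. If it is nonempty, let $a_k$ and $b_k$ be its least and greatest elements, and put $L_k:=\log_2(b_k/a_k)$. The intervals $(a_k,b_k]$ are disjoint, and the values $k$ of the nonempty levels sum to at most $2\rho_T$. Call a level *long* if $k\ge128$ and $L_k\ge4$. Then

$$\sum_{n\in\mathcal D_T}\rho_n\lesssim\min\{1,\kappa_1\}\log(1+T)+\rho_T+\sum_{k\text{ long}}kL_k. \tag{13}$$

The last sum will be obtained from Lemma 2.

*Choice of groups.* For a long level, $k$ is feasible in (4) at $n=a_k$. The value $2k$ is infeasible at $n=16a_k$, although $2k\le16a_k$. Thus

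$$S(k)\ge k^3/a_k,\qquad S(2k)<k^3/(2a_k).$$

Consequently, at least $k^2/(4a_k)$ indices have $\kappa_j\in[k,2k)$. Choose $d_k:=\lceil k^2/(128a_k)\rceil$ of these features and rescale them to squared norm $k$. Different levels use different features.

*The condition of Lemma 2.* If $k<k'$ are long levels, Lemma 1 gives

$$\frac{\rho_{a_{k'}}}{a_{k'}}\le\frac{\rho_{16a_k}}{16a_k}\le\frac18\cdot\frac{\rho_{a_k}}{a_k}.$$

Since $k/a_k\le\rho_{a_k}/a_k\le1$, it follows that

$$\sum_{k\text{ long}}\frac{d_k}{k}\le\frac1{128}\cdot\frac87+\frac1{64}<\frac1{32}.$$

*Size of each term.* One has $a_k\ge k\ge128$ and $\rho_{a_k/2}<k\le\kappa_1$. Item 3 of Lemma 1 then gives $a_k\le2k^2$, and hence $a_kd_k/k\le3k$. Also,

$$1+\frac{(b_k-a_k)d_k}{k^2}\ge2^{L_k-7}.$$

Lemma 2 now yields, for a universal constant $C_2$,

$$\mathrm{Reg}_T^*\ge\frac{\log2}{158}\sum_{k\text{ long}}kL_k-C_2\rho_T.$$

Together with (12), this bounds every term on the right of (13) by a universal multiple of $\mathrm{Reg}_T^*$. ∎

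### D. Proof of part (b)

Inequality (6) follows from Lemma 3 as $k\uparrow\kappa_1$.

For (5), suppose that $\kappa_d>0$. Choose $z_1,\dots,z_d\in\mathcal Z$ whose Gram determinant is at least a quarter of the supremum over all such choices. This supremum is positive and finite. Let $E_j$ be the span of the features other than $z_j$. Replacing $z_j$ by $z$ multiplies the determinant by $\operatorname{dist}(z,E_j)^2/\operatorname{dist}(z_j,E_j)^2$. Therefore

$$\operatorname{dist}(z_j,E_j)^2\ge\tfrac14\sup_{z\in\mathcal Z}\operatorname{dist}(z,E_j)^2\ge\kappa_d/4.$$

Lemma 4 with $k_j=\kappa_d/4$ and $\rho=\frac14\min\{T,\kappa_d,(Td\kappa_d)^{1/3}\}$ proves (5).

Let $r$ be the supremum in (5). The remaining step is to show that $\rho_T\le r(1+\log T)^{1/3}$. This is clear if $\rho_T\le r$. Otherwise, every $j$ with $\kappa_j\ge\rho_T$ satisfies $\min\{T,\kappa_j\}>r$, and hence $Tj\kappa_j\le r^3$. Such an index also satisfies $j\le r^3/(T\rho_T)\le T$. Thus

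$$\rho_T^3\le TS(\rho_T)\le r^3\sum_{j\le T}\frac1j\le r^3(1+\log T).$$

Since $\sum_{n\in\mathcal D_T}\rho_n\le(1+\log_2T)\rho_T$, the last lower bound in (b) follows. The upper bound is Theorem 1. ∎

## Appendix C: Proofs of the Corollaries

For $n_0\ge\kappa\ge1$ and $0<\beta\le1/3$,

$$\sum_{n\in\mathcal D_T}\min\{n,\kappa,\kappa(n/n_0)^\beta\}\asymp\min\big\{T,\ \kappa\log\big(1+(T/n_0)^\beta\big)\big\}, \tag{14}$$

with constants depending only on $\beta$. Indeed, successive terms grow by a factor of at least $2^\beta$ up to $n_0$, and they equal $\kappa$ afterwards.

For Corollary 1, take $s_j=G$ for $j\le MN$ and $s_j=0$ otherwise. These numbers bound the widths of every admissible network, and the network built in Appendix B-C satisfies (3). The supremum is therefore $\Theta(U_T)$, with

$$\rho_n=\min\{n,\kappa,(nMN\kappa)^{1/3}\}.$$

If $\kappa\le1$, this equals $\kappa$. If $\kappa\ge1$, replacing $MN$ by $d$ leaves it unchanged, because $(n\kappa^2)^{1/3}\ge\min\{n,\kappa\}$. Now apply (14) with $n_0=\kappa^2/d$ and $\beta=1/3$.

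For Corollary 2, constants may depend on the width ratios. In the square-summable case, $S(\rho)\lesssim\kappa$. In the polynomial case, $S(\rho)\lesssim\rho(\kappa/\rho)^{1/(2a)}$ for $\rho\le\kappa$. In both cases, (4) gives

$$\rho_n\lesssim\min\{n,\kappa,\kappa(n/\kappa^2)^\beta\}.$$

Theorem 1 and (14) prove the upper bound. For $T\ge\kappa^2$, the lower bound is (6). For $T<\kappa^2$, use (5) with $d=1$ in the first case and $d=\lceil(\kappa^2/T)^{1/(1+4a)}\rceil$ in the second. Each choice gives a bound of order $Y\min\{T,\kappa(T/\kappa^2)^\beta\}$, as required. ∎
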